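# Forster Transforms and Tyler's Estimator by Stochastic Approximation, from Nearly Linearly Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A Forster transform of a distribution on $\mathbb R^d$ is a linear change of variables after which the normalized data are isotropic. It is the population version of Tyler's M-estimator. We determine, up to logarithmic factors, how many samples are needed to compute one with error $\varepsilon$ in operator norm, without assuming a statistical model. First, for every distribution on $b$-bit vectors that admits arbitrarily accurate transforms, a stochastic approximation scheme succeeds with $d\varepsilon^{-2}\,\mathrm{polylog}(d,b,1/\varepsilon)$ samples, and $\Omega(d\varepsilon^{-2}\log d)$ samples are necessary in the worst case. Second, a one-pass version with $O(d^2)$ memory uses $\tilde O(d\varepsilon^{-2}\log(2\kappa))$ samples, where $\kappa$ is the condition number of a solution. Third, for elliptical data the plain rank-one recursion attains the Gaussian rate $\sqrt{d/n}$ from any starting point.

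## 1 Introduction

Let $X$ have an unknown law $P$ on $\mathbb R^d\setminus\{0\}$, and let $\mathcal S$ be the cone of positive definite $d\times d$ matrices. From independent copies of $X$ we wish to

$$
\text{find } V\in\mathcal S \text{ with } \|h(V)\|\le\varepsilon,\quad\text{where } h(V)=d\,\mathbb E\big[u_V(X)u_V(X)^\top\big]-I,\quad u_V(x)=\frac{V^{-1/2}x}{|V^{-1/2}x|}, \tag{1}
$$

and $\|\cdot\|$ is the operator norm. In robust statistics, a zero of $h$ is Tyler's shape matrix [29]. In learning theory, $V^{-1/2}$ is called a Forster transform [4, 17]. It is used for robust subspace recovery [20], active learning [21] and learning halfspaces with noise [12, 13]. The operator norm matters because (1) gives $\mathbb E\langle u_V(X),w\rangle^2\ge(1-\varepsilon)/d$ for every unit vector $w$, which is a margin condition for all halfspaces at once.

The natural stochastic approximation (SA) scheme for (1) is $V_{t+1}=G^{\eta_{t+1}}_{X_{t+1}}(V_t)$, with step sizes $\eta_t>0$ and

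$$
G_x^\eta(V)=e^{-\eta/d}\Big(V+(e^\eta-1)\frac{xx^\top}{x^\top V^{-1}x}\Big)=V^{1/2}\exp\big\{\eta\,(u_V(x)u_V(x)^\top-I/d)\big\}V^{1/2}. \tag{2}
$$

This is Riemannian stochastic gradient descent on Tyler's loss. A step costs $O(d^2)$ operations if $V^{-1}$ is updated along with $V$.

The statistical theory of (1) is sharp for elliptical laws. Franks and Moitra [19] showed that Tyler's batch estimator has operator-norm error $\varepsilon$ with $O(d\varepsilon^{-2}\log^2 d)$ samples, and Lau and Ramachandran [23] removed the logarithms. Certain other well-concentrated laws are treated in [25]. For arbitrary finite point sets there are efficient algorithms [10, 11, 13, 20, 22], which pass over the data repeatedly. To transfer their output to an arbitrary law, the only route we know of is uniform convergence over all transforms. That family has order $d^2$ parameters, so the resulting sample size is at least quadratic in $d$.

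General results on Riemannian SA [6, 30, 31] meet the same obstacle. They work in the Frobenius norm, in which a one-sample estimate of $h$ has variance $d^2-d$ at a solution. Stochastic fixed-point methods can handle other norms, but the bound of [7] is of order $\varepsilon^{-5}$ and concerns linear spaces.

This leaves two questions. Do nearly linearly many samples suffice for (1) without a model for $P$? Can they be processed in one pass? We answer both. The contributions are as follows.

- We solve (1) for an arbitrary law with $d\varepsilon^{-2}\,\mathrm{polylog}(d,1/\varepsilon,\log\kappa)$ samples (Theorem 6(a)). For $b$-bit data, this depends only polylogarithmically on $b$ (Corollary 10). We also prove a lower bound of order $d\varepsilon^{-2}\log d$ (Theorem 7).
- We show that a one-pass version, which stores $O(d^2)$ numbers, needs $O(d\varepsilon^{-2}\{\log\kappa+\mathrm{polylog}(d,1/\varepsilon,\log\kappa)\})$ samples (Theorem 6(b)).
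- For a class containing all elliptical laws, we prove that the unmodified recursion (2) matches the optimal batch rate of [23] after a burn-in (Theorem 9). A simple initialization makes the burn-in independent of the shape (Corollary 12).

We do not close the polylogarithmic gap, and we do not decide whether some dependence on $\kappa$ is unavoidable for arbitrary real-valued data. Operation counts refer to exact real arithmetic, with an eigendecomposition counted as $O(d^3)$.

**Notations.** Throughout, $d\ge2$, and $C$ is a universal constant unless stated otherwise. For $U,V\in\mathcal S$, let $\ell_1(V,U)\ge\dots\ge\ell_d(V,U)$ be the logarithms of the eigenvalues of $U^{-1}V$. Each is nondecreasing in $V$ for the Loewner order $\preceq$. Set

$$
\rho(V,U)=\max_i|\ell_i(V,U)|,\qquad \kappa(V,U)=e^{\ell_1(V,U)-\ell_d(V,U)} .
$$

Then $\rho$ is Thompson's metric: $\rho(V,U)\le r$ means $e^{-r}U\preceq V\preceq e^rU$. For $p>0$ we write $\bar p=\max(p,1)$.

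A *change of coordinates* replaces $X$ by $MX$ and each $V\in\mathcal S$ by $MVM^\top$, with $M$ invertible. It preserves the $\ell_i$ and commutes with our update maps. It also conjugates $h(V)$ and $V^{-1/2}AV^{-1/2}$, for $A\in\mathcal S$, by the same orthogonal matrix. We use it to move a chosen point to $I$.

## 2 Anchored Stochastic Approximation Schemes

The only assumption in this section is that an approximate solution exists. Fix $R\ge1$ and $\varepsilon\in(0,1]$.

**A1.** There is $W\in\mathcal S$ with $\rho(W,I)\le R$ and $\|h(W)\|\le\varepsilon/2$.

Since $h(cV)=h(V)$ for $c>0$, a zero of $h$ with condition number $\kappa$ gives A1 with $R=\max(1,\frac12\log\kappa)$. No uniqueness, spectral gap or anti-concentration is required.

### 2.1 Order-Preserving Maps and a Lyapunov Function

Write $h(V)=V^{-1/2}T(V)V^{-1/2}-I$, where

$$
T(V)=d\,\mathbb E\big[XX^\top/(X^\top V^{-1}X)\big].
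$$

The map $T$ preserves $\preceq$ and is homogeneous of degree one. Such properties underlie the analysis of batch iterations in [26]. We also use the weighted geometric mean [5] with an *anchor* $A\in\mathcal S$: for $\alpha\in[0,1)$,

$$
K_A^\alpha(V)=A^{1/2}(A^{-1/2}VA^{-1/2})^{1-\alpha}A^{1/2}=V^{1/2}(V^{-1/2}AV^{-1/2})^{\alpha}V^{1/2}. \tag{3}
$$

Our Lyapunov function is a trace exponential, as in matrix concentration [1, 27]. For $p>0$, let

$$
\Psi_p(V,U)=\frac1d\sum_{i=1}^d\cosh\big(p\,\ell_i(V,U)\big),\qquad\text{so that}\qquad \frac{e^{p\rho(V,U)}}{2d}\le\Psi_p(V,U)\le e^{p\rho(V,U)} . \tag{4}
$$

The first lemma is a matrix version of the principle of Crandall and Tartar [9] that order preservation and a conservation law together imply nonexpansiveness.

**Lemma 1.** *Let $G:\mathcal S\to\mathcal S$ preserve $\preceq$. Suppose there are $\nu,c_0>0$ such that $G(cV)=c^\nu G(V)$ and $\det G(V)=c_0(\det V)^\nu$ for all $V\in\mathcal S$ and $c>0$. Then*

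$$
\Psi_p(G(V),G(U))\le\Psi_{\nu p}(V,U)\qquad\text{for all } U,V\in\mathcal S,\ p>0 .
$$

*This applies to $G_x^\eta$ with $\nu=1$, for every $\eta\ge0$, and to $K_A^\alpha$ with $\nu=1-\alpha$.*

*Proof.* See Appendix A.1. ∎

**Lemma 2.** *Let $H$ be a random symmetric matrix with $\mathbb EH=0$ and $\bar p\|H\|\le1$ almost surely. For every $V\in\mathcal S$,*

$$
\mathbb E\,\Psi_p(V,e^{-H})\le\big(1+p\bar p\,\|\mathbb EH^2\|\big)\Psi_p(V,I).
$$

*Proof.* See Appendix A.2. ∎

The factor in Lemma 2 does not depend on $V$, so the iterates need not be confined to a bounded set. This reflects the linear growth of the smoothed distance $p^{-1}\log\Psi_p$. A smoothed Riemannian distance of linear growth serves the same purpose in [15].

The simplest use of the two lemmas is a stability bound for the plain recursion.

**Proposition 3.** *Suppose $h(\Sigma)=0$ and $\bar p\,\eta_t\le1$ for all $t$. Then the recursion (2) satisfies*

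$$
\mathbb E\,\Psi_p(V_n,\Sigma)\le\exp\Big(\frac{p\bar p}{d}\sum_{t=1}^n\eta_t^2\Big)\Psi_p(V_0,\Sigma).
$$

*Proof.* Take $\Sigma=I$, $u=X/|X|$ and $H=\eta(uu^\top-I/d)$. Then $\mathbb EH=0$ and $\mathbb EH^2\preceq\eta^2I/d$. Since $u$ is an eigenvector of $H$, (2) gives $G_X^\eta(e^{-H})=I$. Lemma 1 therefore yields $\Psi_p(G_X^\eta(V),I)\le\Psi_p(V,e^{-H})$. Apply Lemma 2 and iterate. ∎

The proof compares the iterate with the preimage of the solution under the random update. As a result, the noise is evaluated only at the solution, and its variance is measured in operator norm.

### 2.2 Analysis of the Anchored Schemes

To pass from stability to convergence, we add a pull towards an anchor. For $\lambda>0$, let

$$
h_{A,\lambda}(V)=h(V)+\lambda\log(V^{-1/2}AV^{-1/2}).
$$

The next lemma is a resolvent estimate. Estimates of this type in Thompson's metric appear in [24] for the Karcher mean.

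**Lemma 4.** *For every law $P$, the field $h_{A,\lambda}$ has a unique zero $U$. For every $W\in\mathcal S$,*

$$
\lambda\rho(U,W)\le\|h_{A,\lambda}(W)\|, \tag{5}
$$

$$
\|h(U)\|=\lambda\rho(U,A)\le\|h(W)\|+2\lambda\rho(A,W). \tag{6}
$$

*Proof.* See Appendix A.3. ∎

An *epoch* with parameters $(A,\lambda,\eta,n)$ starts at $V_0=A$ and makes $n$ steps with independent randomness. With $\alpha=\eta\lambda/(1+\eta\lambda)$, a step is

$$
V_{t+1}=\begin{cases}K_A^\alpha(V_t)&\text{with probability }1/(d+1),\\ G^\eta_{X_{t+1}}(V_t),\quad X_{t+1}\sim P,&\text{otherwise.}\end{cases} \tag{7}
$$

The expected cost of a step is $O(d^2)$.

**Proposition 5.** *Let $U$ be the zero of $h_{A,\lambda}$, and suppose $\|h(U)\|\le1$. Let $p>0$ satisfy $\eta\max(\bar p,\lambda)\le1/6$. For $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\rho(V_n,U)\le\frac{\|h(U)\|}{\lambda}\,e^{-\eta\lambda n/(4d)}+\frac{7\bar p\,\eta}{\lambda}+\frac{\log(15d/\delta)}{p}. \tag{8}
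$$

*Proof.* See Appendix A.4. ∎

We chain epochs while halving the target distance. This follows the recursive regularization of Allen-Zhu [2], developed further in Euclidean spaces in [8, 18]. Here (6) lets us discard all previous anchors. Given $\delta\in(0,1)$, set

$$
J=\lceil\log_2(20R/\varepsilon)\rceil,\qquad \Lambda=\log(30dJ/\delta),
$$

and, for $j=1,\dots,J$,

$$
r_j=2^{-j}R,\qquad \varepsilon_j=\frac{\varepsilon}{48}\max\Big(\frac1{j^2},\frac1J\Big),\qquad \lambda_j=\frac{\varepsilon_j}{r_j},\qquad p_j=\frac{4\Lambda}{r_j},
$$

$$
\eta_j=\frac{\varepsilon_j}{28\,\bar p_j},\qquad n_j=\Big\lceil\frac{4d}{\eta_j\lambda_j}\log\frac{4\varepsilon}{\varepsilon_j}\Big\rceil,\qquad m_j=\Big\lceil\frac{80\,d\Lambda}{\varepsilon_j^2}\Big\rceil .
$$

Let $A_0=I$, and let $A_j$ be the last iterate of an epoch with parameters $(A_{j-1},\lambda_j,\eta_j,n_j)$. There are two ways to supply the data.

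- In the *replay scheme*, epoch $j$ draws $m_j$ fresh samples and runs (7) with $P$ replaced by their empirical law.
- In the *one-pass scheme*, every data step uses a fresh sample, which is then discarded.

**Theorem 6.** *Assume A1. Each scheme satisfies $\|h(A_J)\|\le\varepsilon$ with probability at least $1-\delta$. Each makes*

$$
N\le C\,\frac{d}{\varepsilon^2}\Big\{R+\log\frac d\delta\,\log^4\frac{2R}{\varepsilon}\Big\}
$$

*steps, at an expected total cost of $O(Nd^2)$ operations. Moreover:*

*(a) the replay scheme uses at most $C\,d\,\varepsilon^{-2}J^3\log(dJ/\delta)$ samples;*

*(b) the one-pass scheme uses at most $N$ samples and stores $O(d^2)$ numbers.*

*Proof.* See Appendix A.5. ∎

Neither the dependence on $d$ nor that on $\varepsilon$ can be improved by more than logarithmic factors, whatever time and memory are allowed.

**Theorem 7.** *Let $d\ge18$ be even, $\varepsilon\le1/8$ and $n\le d\log(d/16)/(44\varepsilon^2)$. For every estimator $\hat V$ based on $n$ samples, there is a law on $\{-1,0,1\}^d\setminus\{0\}$ such that $h$ has a zero $W$ with $\rho(W,I)\le1$, and*

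$$
\mathbb P\big(\|h(\hat V)\|\le\varepsilon\big)\le1/e .
$$

*Proof.* See Appendix A.6. ∎

In particular, the factor $\log d$, which is absent for elliptical laws, is necessary in general.

## 3 The Plain Scheme for Elliptical and Related Laws

For regular laws, both the anchors and the logarithmic factors can be dropped, and we can bound the distance to the solution itself.

**A2.** There are $\Sigma\in\mathcal S$ with $h(\Sigma)=0$, $\theta\in(0,1)$ and $L\ge1$ such that $Z=\sqrt d\,u_\Sigma(X)$ satisfies:

(i) $\mathbb E|\langle Z,v\rangle\langle Z,w\rangle|\le\theta$ for all orthonormal $v,w$;

(ii) $\mathbb E\langle Z,v\rangle^{2k}\le k!\,L^k$ for all unit $v$ and all integers $k\ge1$.

**Example (elliptical laws).** Let $X=\xi\,\Sigma^{1/2}u$, where $u$ is uniform on the sphere and $\xi$ is any nonzero random scalar. Polar coordinates in the first two variables give $\mathbb E|u_1u_2|=2/(\pi d)$. Also $\mathbb E u_1^{2k}\le(2k-1)!!\,d^{-k}\le k!\,(2/d)^k$. Hence A2 holds with $\theta=2/\pi$ and $L=2$.

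Put $\tau=6/(1-\theta)$ and $C_1=99L\tau e^\tau$. A *block of length $m$* consists of $m$ steps of (2) on fresh samples, with step size $\eta=\log(1+\tau d/m)$. Let $\Phi_m:\mathcal S\to\mathcal S$ be the resulting random map.

**Lemma 8.** *Assume A2. Fix $V\in\mathcal S$ and $s\ge0$, and suppose that $\sigma=C_1\sqrt{(d+s)/m}\le1/2$.*

*(a) If $\kappa(V,\Sigma)\le8$, then with probability at least $1-e^{-s}$,*

$$
\kappa(\Phi_m(V),\Sigma)-1\le\big(\kappa(V,\Sigma)-1+2\sigma\big)/10\le1 .
$$

*(b) For any $V$, with probability at least $1-2e^{-s}$,*

$$
\kappa(\Phi_m(V),\Sigma)\le\max\{4,\ \kappa(V,\Sigma)/2\}.
$$

*Proof.* See Appendix B.1. ∎

**Theorem 9.** *Assume A2. Let $\delta\in(0,1)$, let $B\ge1$ be an integer with $\kappa(V_0,\Sigma)\le2^B$, and set $m_0=\lceil4C_1^2(d+\log(4B/\delta))\rceil$. From $V_0$, run $B$ blocks of length $m_0$, followed by blocks of lengths $2m_0,4m_0,\dots$ Let $\hat V_n$ be the output of the last block completed within $n$ samples. For each $n\ge4Bm_0$, with probability at least $1-\delta$,*

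$$
\kappa(\hat V_n,\Sigma)\le1+C\sqrt{\frac{d+\log(1/\delta)}{n}}, \tag{9}
$$

*where $C$ depends only on $\theta$ and $L$.*

*Proof.* See Appendix B.2. ∎

Bound (9) controls $\|c\,\Sigma^{-1/2}\hat V_n\Sigma^{-1/2}-I\|$ for a suitable scale $c$. The rate $\sqrt{d/n}$ is optimal already for Gaussian data; see [23].

With bounded step sizes, a burn-in of order $d\log\kappa$ cannot be avoided. Take $\Sigma=I$ and $V_0=\mathrm{diag}(\kappa,1,\dots,1)$, and omit the scalar factor in (2). The iterates then increase, and $\log\det V_t$ grows by exactly $\eta_t$ at step $t$. So $\kappa(V_n,I)\le2$ forces $\sum_{t\le n}\eta_t\ge(d-1)\log(\kappa/2)$.

## 4 Applications

We now bound $R$ for two broad classes of data, and remove the dependence on the starting point in the elliptical case.

### 4.1 Data of Bounded Bit Complexity

If (1) is solvable for every $\varepsilon>0$, then

$$
P(E)\le\dim(E)/d\qquad\text{for every subspace }E . \tag{10}
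$$

This follows by taking the trace of $I+h(V)$ on $V^{-1/2}E$. For discrete data we need nothing beyond this necessary condition.

**Corollary 10.** *Let $P$ satisfy (10) and be supported on nonzero integer vectors in $[-2^b,2^b]^d$, where $b\ge1$. Then A1 holds with $R=4d\log(4^bd)/\varepsilon$. Consequently, with probability at least $1-\delta$, the replay scheme solves (1) from at most*

$$
C\,\frac{d}{\varepsilon^2}\,\log^4\frac{db}{\varepsilon\delta}
$$

*samples. Its expected number of operations is polynomial in $d$, $b$, $1/\varepsilon$ and $\log(1/\delta)$.*

*Proof.* See Appendix C.1. ∎

The laws in Theorem 7 belong to this class, so its sample complexity is $\tilde\Theta(d/\varepsilon^2)$.

Theorem 6 also applies to the uniform law on $M$ given points, and its cost does not depend on $M$. For polynomially conditioned instances the cost is $\tilde O(d^3/\varepsilon^2)$. The algorithm of [22] takes time $O(Md^{\omega-1}(M/\varepsilon)^{o(1)})$ when the aspect ratio is polynomial, where $\omega$ is the matrix multiplication exponent. Theirs is preferable at high accuracy, and ours for large $M$.

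### 4.2 Smoothed Data

**Corollary 11.** *Let $X=Y+\gamma\Gamma$, where $|Y|\le1$, $\gamma\in(0,1]$ and $\Gamma\sim\mathcal N(0,I)$ is independent of $Y$. Then A1 holds for every $\varepsilon$ with $R=\log(288\,d^5/\gamma^2)$. The one-pass scheme therefore needs $d\varepsilon^{-2}\,\mathrm{polylog}(d/(\gamma\varepsilon\delta))$ samples, whatever the law of $Y$.*

*Proof.* See Appendix C.2. ∎

### 4.3 An Equivariant One-Pass Estimator of Shape

Given $d+1$ elliptical samples, write $X_{d+1}=\sum_{i\le d}c_iX_i$ and set $V_0=\sum_{i\le d}c_i^2X_iX_i^\top$.

**Corollary 12.** *For elliptical data, run the scheme of Theorem 9 from this $V_0$ on $n$ further samples, with $B=\lceil\log_2(d^9(3/\delta)^5)\rceil$. If $n\ge C(d+\log(1/\delta))\log(d/\delta)$, then (9) holds with probability at least $1-2\delta$, for every $\Sigma$.*

*Proof.* See Appendix C.3. ∎

This estimator commutes with changes of coordinates and, up to scale, ignores the lengths of the observations. It uses $O(nd^2)$ operations and $O(d^2)$ memory, as does a running sample covariance.

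## Appendix A. Proofs for Section 2

### A.1 Proof of Lemma 1

Write $\ell_i=\ell_i(V,U)$ and $\ell_i'=\ell_i(G(V),G(U))$. Fix $a\in\mathbb R$ and define

$$
W=U^{1/2}\max\big(U^{-1/2}VU^{-1/2},\,e^{a/\nu}\big)U^{1/2},
$$

where the maximum acts on eigenvalues. Then $W\succeq V$ and $W\succeq e^{a/\nu}U$. Hence $G(W)\succeq G(V)$ and $G(W)\succeq e^aG(U)$, and so

$$
\sum_i\max(\ell_i',a)\le\sum_i\ell_i(G(W),G(U))=\log\frac{\det G(W)}{\det G(U)}=\nu\log\frac{\det W}{\det U}=\sum_i\max(\nu\ell_i,a).
$$

Thus $\sum_i(\ell_i'-a)_+\le\sum_i(\nu\ell_i-a)_+$ for every $a$. Since $e^{pz}=\int_{\mathbb R}p^2e^{pa}(z-a)_+\,da$, integration gives $\sum_ie^{p\ell_i'}\le\sum_ie^{\nu p\ell_i}$. Exchanging $U$ and $V$ gives the same inequality with $-p$ in place of $p$. Adding the two proves the claim.

The map $V\mapsto1/(x^\top V^{-1}x)$ is nondecreasing and homogeneous of degree one, so the same holds for $G_x^\eta$ when $\eta\ge0$. The second expression in (2) shows that $G_x^\eta$ preserves determinants. For $K_A^\alpha$, use the first expression in (3) and the operator monotonicity of $z\mapsto z^{1-\alpha}$. ∎

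### A.2 Proof of Lemma 2

We claim that, almost surely,

$$
\operatorname{tr}\big[(e^{H/2}Ve^{H/2})^p\big]\le\operatorname{tr}\big[V^p(I+pH+p\bar pH^2)\big]. \tag{11}
$$

We use the bound $e^z\le1+z+z^2$ for $|z|\le1$.

For $p\ge1$, the Araki–Lieb–Thirring inequality [3] states that $\operatorname{tr}[(D^{1/2}VD^{1/2})^p]\le\operatorname{tr}[V^pD^p]$ for $D,V\in\mathcal S$. Take $D=e^H$ and use $e^{pH}\preceq I+pH+p^2H^2$.

For $p<1$, the left side of (11) equals $\operatorname{tr}[(V^{1/2}e^HV^{1/2})^p]$. The function $D\mapsto\operatorname{tr}D^p$ is concave, so it lies below its tangent at $V$. This gives the bound $\operatorname{tr}V^p+p\operatorname{tr}[V^p(e^H-I)]$, and $e^H-I\preceq H+H^2$ completes (11).

Taking expectations,

$$
\mathbb E\sum_ie^{p\ell_i(V,e^{-H})}\le(1+p\bar p\|\mathbb EH^2\|)\operatorname{tr}V^p .
$$

Add the same bound for the pair $(V^{-1},-H)$. ∎

### A.3 Proof of Lemma 4

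*Existence.* Consider the smooth function

$$
V\mapsto F_A(V)+\frac\lambda2\sum_i\ell_i(V,A)^2,\qquad F_A(V)=d\,\mathbb E\log\frac{X^\top V^{-1}X}{X^\top A^{-1}X}+\log\det(A^{-1}V). \tag{12}
$$

Since $|F_A(V)|\le2d\rho(V,A)$, it has a minimizer $U$. Change coordinates so that $U=I$, and differentiate along $e^{sH}$ at $s=0$, for symmetric $H$. The two terms have derivatives $-\operatorname{tr}(h(I)H)$ and $-\lambda\operatorname{tr}(H\log A)$. Therefore $h_{A,\lambda}(U)=0$.

*Comparison.* Let now $U,W\in\mathcal S$ be arbitrary, and put $s=\ell_1(U,W)$. Then $U\preceq e^sW$, and there is $v$ with $v^\top Uv=e^sv^\top Wv=1$. Monotonicity and homogeneity of $T$ give

$$
v^\top(T(U)-U)v\le e^s\,v^\top(T(W)-W)v . \tag{13}
$$

Similarly, $v^\top K_A^\alpha(U)v\le e^{s(1-\alpha)}v^\top K_A^\alpha(W)v$, with equality at $\alpha=0$. Differentiate at $\alpha=0$ using the second expression in (3). With $D(V)=V^{1/2}\log(V^{-1/2}AV^{-1/2})V^{1/2}$, this gives

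$$
v^\top D(U)v\le e^s\,v^\top D(W)v-s . \tag{14}
$$

The vectors $y=U^{1/2}v$ and $z=e^{s/2}W^{1/2}v$ have unit length. Adding (13) to $\lambda$ times (14), we obtain

$$
y^\top h_{A,\lambda}(U)\,y\le z^\top h_{A,\lambda}(W)\,z-\lambda s .
$$

The same argument applies with $U$ and $W$ exchanged. Hence

$$
\lambda\rho(U,W)\le\|h_{A,\lambda}(U)\|+\|h_{A,\lambda}(W)\| .
$$

This proves uniqueness and (5).

The equality in (6) follows from $h_{A,\lambda}(U)=0$. For the inequality, combine (5), the bound $\|h_{A,\lambda}(W)\|\le\|h(W)\|+\lambda\rho(A,W)$, and the triangle inequality for $\rho$. ∎

### A.4 Proof of Proposition 5

Change coordinates so that $U=I$. Put $q=1/(d+1)$ and $g=\|h(I)\|$. To each step of (7) attach the symmetric matrix

$$
H=\begin{cases}H_0:=\eta\lambda\log A=-\eta h(I)&\text{for an anchor step,}\\ \eta(uu^\top-I/d),\quad u=X/|X|,&\text{for a data step.}\end{cases}
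$$

In both cases the step maps $e^{-H}$ to $I$. For a data step this was shown in the proof of Proposition 3. For an anchor step it follows from $(1+\eta\lambda)(1-\alpha)=1$.

Data steps have probability $dq$, so $\mathbb EH=q\eta h(I)-q\eta h(I)=0$. Since $g\le1$, we have $\|H\|\le\eta$ and

$$
\mathbb EH^2=q\eta^2\big\{(1-2/d)(I+h(I))+I/d+h(I)^2\big\}\preceq3q\eta^2I .
$$

Write $\psi_t=\Psi_p(V_t,I)$ and $y_t=\Psi_p(V_t,e^{-H_0})$. By Lemma 1, a data step gives $\psi_{t+1}\le\Psi_p(V_t,e^{-H})$. By Lemma 1 and Jensen's inequality, an anchor step gives $\psi_{t+1}\le y_t^{1-\alpha}$. As $H$ is independent of $V_t$, Lemma 2 yields

$$
\mathbb E[\psi_{t+1}\mid V_t]\le(1+3qp\bar p\eta^2)\psi_t-q\,(y_t-y_t^{1-\alpha}).
$$

Let $0\le k\le1/\alpha$. The weighted arithmetic–geometric mean inequality gives $y_t^{1-\alpha}\le e^{-\alpha k}y_t+\alpha e^k$. Also $y_t\ge e^{-p\eta}\psi_t$, because each $\ell_i(V_t,e^{-H_0})$ is within $\eta$ of $\ell_i(V_t,I)$. Finally,

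$$
(1-e^{-\alpha k})e^{-p\eta}\ge(1-e^{-1})e^{-1/6}\alpha k\ge\alpha k/2 .
$$

Combining these bounds,

$$
\mathbb E\psi_{t+1}\le(1+3qp\bar p\eta^2-q\alpha k/2)\,\mathbb E\psi_t+q\alpha e^k, \tag{15}
$$

and the coefficient of $\mathbb E\psi_t$ is nonnegative.

Define

$$
k_*=2+7p\bar p\eta/\lambda,\qquad k_t=k_*+(1-q\alpha/2)^t\,pg/\lambda .
$$

Since $\frac67\eta\lambda\le\alpha\le\eta\lambda$, we have

$$
\alpha k_t\le2\eta\lambda+7(\bar p\eta)^2+p\eta\le1,\qquad \alpha k_*/2\ge\alpha+3p\bar p\eta^2 .
$$

We show by induction that $\mathbb E\psi_t\le e^{k_t}$. For $t=0$ this follows from (4) and $\rho(A,I)=g/\lambda$. For the induction step, (15) with $k=k_t$ gives

$$
\mathbb E\psi_{t+1}\le e^{k_t}\big\{1-q\alpha(k_t-k_*)/2\big\}\le e^{k_{t+1}} .
$$

By Markov's inequality and (4), $p\rho(V_n,I)\le k_n+\log(2d/\delta)$ with probability at least $1-\delta$. Since $q\alpha/2\ge\eta\lambda/(4d)$ and $2e^2\le15$, this proves (8). ∎

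### A.5 Proof of Theorem 6

Set $r_0=R$ and $g_j=\varepsilon/2+4\sum_{i\le j}\varepsilon_i$. Since $\sum_{i\le J}\varepsilon_i\le\varepsilon(\pi^2/6+1)/48\le\varepsilon/16$, we have $g_j\le3\varepsilon/4$. Define the event

$$
\mathcal E_j=\big\{\text{some } W\in\mathcal S \text{ satisfies } \rho(A_j,W)\le r_j \text{ and } \|h(W)\|\le g_j\big\}.
$$

By A1, $\mathcal E_0$ holds. We show that, conditionally on any past in $\mathcal E_{j-1}$, the event $\mathcal E_j$ has probability at least $1-\delta/J$.

Fix such a past, and let $U$ be the zero of $h_{A_{j-1},\lambda_j}$. By (6),

$$
\|h(U)\|\le g_{j-1}+2\lambda_jr_{j-1}=g_j .
$$

It therefore suffices to show that $\rho(A_j,U)\le r_j$.

*One-pass scheme.* The step-size condition of Proposition 5 holds, since

$$
\eta_j\bar p_j=\frac{\varepsilon_j}{28},\qquad \eta_j\lambda_j=\frac{\varepsilon_j^2}{28\max(r_j,4\Lambda)} . \tag{16}
$$

Apply the proposition with $p=p_j$ and failure probability $\delta/(2J)$. As $\|h(U)\|\le\varepsilon$, each of the three terms in (8) is at most $r_j/4$. Hence $\rho(A_j,U)\le3r_j/4$.

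*Replay scheme.* Let $\hat h$ be the field (1) for the empirical law of the new batch. The point $U$ does not depend on this batch. Thus $\hat h(U)-h(U)$ is an average of $m_j$ independent centered matrices

$$
Y_i=d\,u_U(X_i)u_U(X_i)^\top-I-h(U),
$$

which satisfy $\|Y_i\|\le d$ and $\mathbb EY_i^2\preceq d(I+h(U))\preceq2dI$.

The matrix Bernstein inequality [27] states that independent centered symmetric matrices with $\|Y_i\|\le a$ and $\|\sum_i\mathbb EY_i^2\|\le v$ satisfy

$$
\mathbb P\Big(\Big\|\sum_iY_i\Big\|\ge z\Big)\le2d\exp\Big(-\frac{z^2}{2v+2az/3}\Big).
$$

Hence $\|\hat h(U)-h(U)\|\le\varepsilon_j/4$, except with probability at most $2d\,e^{-m_j\varepsilon_j^2/(80d)}\le\delta/(2J)$.

Fix a batch for which this bound holds, and let $\hat U$ be the zero of $\hat h_{A_{j-1},\lambda_j}$. Note that $\hat h_{A_{j-1},\lambda_j}(U)=\hat h(U)-h(U)$. Applying (5) to the empirical law gives $\rho(\hat U,U)\le r_j/4$. Consequently,

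$$
\|\hat h(\hat U)\|=\lambda_j\rho(\hat U,A_{j-1})\le\|h(U)\|+\varepsilon_j/4\le\varepsilon .
$$

Proposition 5, applied as above but to the empirical law, gives $\rho(A_j,\hat U)\le3r_j/4$ except with probability $\delta/(2J)$. Hence $\rho(A_j,U)\le r_j$.

*Accuracy.* For both schemes, $\mathcal E_J$ holds with probability at least $1-\delta$. Let $W$ be as in its definition. Monotonicity and homogeneity of $T$ give

$$
e^{-2r_J}(1-g_J)A_J\preceq T(A_J)\preceq e^{2r_J}(1+g_J)A_J .
$$

Since $r_J\le\varepsilon/20$, we get $\|h(A_J)\|\le g_J+2(e^{\varepsilon/10}-1)\le\varepsilon$.

*Counts.* We have $\varepsilon/\varepsilon_j=48\min(j^2,J)$. This gives $\sum_jm_j\le Cd\Lambda J^3/\varepsilon^2$, which is (a). By (16),

$$
N=\sum_jn_j\le J+112\,d\sum_j\frac{r_j+4\Lambda}{\varepsilon_j^2}\log\frac{4\varepsilon}{\varepsilon_j}.
$$

Bound $\varepsilon/\varepsilon_j$ by $48j^2$ in the terms containing $r_j$, and by $48J$ in those containing $\Lambda$. Since $\sum_j2^{-j}j^4\log(192j^2)$ converges,

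$$
N\le Cd\varepsilon^{-2}(R+\Lambda J^3\log J).
$$

Finally, $\Lambda\log J\le CJ\log(d/\delta)$ and $J\le C\log(2R/\varepsilon)$. The one-pass scheme keeps only the anchor, the iterate, its inverse and $O(d^2)$ workspace, which gives (b). ∎

### A.6 Proof of Theorem 7

Split $\mathbb R^d$ into $d/2$ coordinate planes $E_j$, with coordinate vectors $e_j,e_j'$. Let $a=3\varepsilon$. For $\omega\in\{\pm1\}^{d/2}$, define $P_\omega$ by choosing $j$ uniformly and then drawing

$$
e_j,\quad e_j',\quad e_j+e_j',\quad e_j-e_j'\qquad\text{with probabilities}\qquad \frac{1+\omega_ja}4,\quad\frac{1-\omega_ja}4,\quad\frac14,\quad\frac14 .
$$

Direct substitution shows that the block diagonal matrix with blocks $\mathrm{diag}\big(\frac{1+\omega_ja}{1-\omega_ja},1\big)$ is a zero of $h$. Its distance to $I$ is at most $\log(11/5)<1$.

*A given $V$ solves (1) for at most one $\omega$.* Write $I+h(V)=\sum_jM_j^{\omega_j}$, where

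$$
M_j^{\omega_j}=2\,\mathbb E\big[u_V(X)u_V(X)^\top\mid X\in E_j\big].
$$

This matrix is positive semidefinite, has trace $2$, and is supported on the plane $V^{-1/2}E_j$. If $\|h(V)\|\le\varepsilon$, then $\|M_j^{\omega_j}\|\le1+\varepsilon$. It is then within $\varepsilon$ of the orthogonal projection onto that plane.

Suppose this holds for both values of $\omega_j$. Let $\varphi\in(0,\pi/2]$ be the angle between the lines spanned by $u=u_V(e_j)$ and $u'=u_V(e_j')$. Then

$$
2\varepsilon\ge\|M_j^+-M_j^-\|=a\,\|uu^\top-u'u'^\top\|=3\varepsilon\sin\varphi . \tag{17}
$$

One of the vectors $u_V(e_j\pm e_j')$ lies inside this angle. So three of the four lines, of total conditional mass $3/4$, are within $\varphi/2$ of its bisector. Testing $M_j^+$ on the bisector gives $\frac32\cos^2(\varphi/2)\le1+\varepsilon\le\frac98$, that is, $\cos\varphi\le1/2$. This contradicts (17).

*Identifying $\omega$ is hard.* Draw $\omega$ uniformly. By the previous step, the average success probability of $\hat V$ is at most the best probability of identifying $\omega$ from the sample.

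Condition on the plane of each sample, and let $N_j$ count the samples in $E_j$. The $d/2$ binary testing problems are then independent. The Kullback–Leibler divergence between the two laws on $E_j$ is

$$
a\operatorname{artanh}a\le\frac{a^2}{1-a^2}\le11\varepsilon^2 .
$$

Any test between two equally likely hypotheses with divergence $D$ errs with probability at least $e^{-D}/4$ [28, Chapter 2]. At least $d/4$ planes have $N_j\le4n/d$. The probability of identifying $\omega$ is therefore at most

$$
\prod_j\Big(1-\tfrac14e^{-11\varepsilon^2N_j}\Big)\le\exp\Big(-\frac d{16}\,e^{-44\varepsilon^2n/d}\Big)\le e^{-1}.\qquad∎
$$

## Appendix B. Proofs for Section 3

Throughout this appendix $\Sigma=I$, and we write $\kappa(V)=\kappa(V,I)$.

### B.1 Proof of Lemma 8

**(a)** By homogeneity we may omit the scalar factor in (2) and assume $\lambda_{\min}(V)=1$. The block then reads

$$
V_0=V,\qquad V_{t+1}=V_t+\frac\tau m\,\phi_{V_t}(Z_{t+1})\,Z_{t+1}Z_{t+1}^\top,\qquad \phi_V(Z)=\frac{d}{Z^\top V^{-1}Z}.
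$$

Here $\phi_V(Z)\in[\lambda_{\min}(V),\lambda_{\max}(V)]$, $\mathbb EZZ^\top=I$ and $T(V)=\mathbb E[\phi_V(Z)ZZ^\top]$. In particular, the spectrum of $T(V)$ lies in the same interval.

*The mean field contracts the spread.* Let $\operatorname{osc}=\lambda_{\max}-\lambda_{\min}$, a seminorm on symmetric matrices. Let $v,w$ be orthonormal eigenvectors for the largest and smallest eigenvalues of $T(V)$, and let $c$ be the midpoint of the interval above. Then

$$
\operatorname{osc}T(V)=\mathbb E\big[(\phi_V(Z)-c)(\langle Z,v\rangle^2-\langle Z,w\rangle^2)\big]\le\theta\operatorname{osc}V, \tag{18}
$$

by A2(i) applied to the orthonormal pair $(v\pm w)/\sqrt2$.

*The noise is small.* Let $M=9e^\tau$, and let $\zeta$ be the first $t$ with $\lambda_{\max}(V_t)>M$. Define the martingale

$$
Q_t=\frac\tau m\sum_{i<t\wedge\zeta}\big\{\phi_{V_i}(Z_{i+1})Z_{i+1}Z_{i+1}^\top-T(V_i)\big\}.
$$

Fix a unit vector $v$. On $\{i<\zeta\}$, A2(ii) shows that the nonnegative variable $\xi=\phi_{V_i}(Z_{i+1})\langle Z_{i+1},v\rangle^2$ has conditional moments $\mathbb E_i\xi^k\le k!(LM)^k$. Expanding the exponential gives

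$$
\mathbb E_i\,e^{z(\xi-\mathbb E_i\xi)}\le e^{2(zLM)^2}\qquad\text{for }|z|\le1/(2LM).
$$

Put $a=3(d+s)$. The condition $\sigma\le1/2$ implies $a\le m/4$ and $\tau\le m$. The maximal inequality for nonnegative supermartingales, with $z=\pm\sqrt{a/m}/(LM)$, gives

$$
\mathbb P\Big(\max_{t\le m}|v^\top Q_tv|>3\tau LM\sqrt{a/m}\Big)\le2e^{-a}.
$$

Take a $1/4$-net of the sphere with at most $9^d$ points. The norm of a symmetric matrix is at most twice the maximum modulus of its quadratic form on this net. Since $2\cdot9^de^{-a}\le e^{-s}$ and $6\sqrt3\,\tau LM\le C_1$, we obtain $\max_{t\le m}\|Q_t\|\le\sigma$ with probability at least $1-e^{-s}$.

*Conclusion.* Work on this event. For $t\le\zeta\wedge m$,

$$
V_t=V_0+\frac\tau m\sum_{i<t}T(V_i)+Q_t .
$$

Induction on $t$ gives $\lambda_{\max}(V_t)\le(8+\sigma)(1+\tau/m)^t<M$, so $\zeta>m$. The same induction, applied to $\lambda_{\min}$ and, using (18), to $\operatorname{osc}$, gives

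$$
\lambda_{\min}(V_m)\ge(1-\sigma)(1+\tau/m)^m,\qquad \operatorname{osc}V_m\le(\kappa(V)-1+2\sigma)(1+\theta\tau/m)^m .
$$

Since $\tau\le m$,

$$
\Big(\frac{1+\theta\tau/m}{1+\tau/m}\Big)^m\le e^{-(1-\theta)\tau/2}=e^{-3}\le\frac1{20}.
$$

As $\kappa(V_m)-1=\operatorname{osc}V_m/\lambda_{\min}(V_m)$ and $\sigma\le1/2$, this proves (a).

**(b)** Restore the scalar factor, so that $\Phi_m$ preserves both order and determinants. Clip the spectrum of $V$ in two ways:

$$
V^+=\max\big(V,\lambda_{\max}(V)/8\big),\qquad V^-=\min\big(V,8\lambda_{\min}(V)\big).
$$

Then $V^-\preceq V\preceq V^+$ and $\kappa(V^\pm)\le8$. By (a), with probability at least $1-2e^{-s}$, both matrices $\Phi_m(V^\pm)$ have condition number at most $2$. In that case,

$$
\tfrac12(\det V^-)^{1/d}I\preceq\Phi_m(V^-)\preceq\Phi_m(V)\preceq\Phi_m(V^+)\preceq2(\det V^+)^{1/d}I .
$$

Every eigenvalue $z$ of $V$ satisfies

$$
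\frac{\max(z,\lambda_{\max}(V)/8)}{\min(z,8\lambda_{\min}(V))}\le\max\{1,\kappa(V)/8\}.
$$

The same bound therefore holds for $(\det V^+/\det V^-)^{1/d}$, and $\kappa(\Phi_m(V))\le4\max\{1,\kappa(V)/8\}$. ∎

### B.2 Proof of Theorem 9

Apply Lemma 8(b) with $s=\log(4B/\delta)$ to each of the first $B$ blocks, conditionally on the past. With probability at least $1-\delta/2$, the condition number after these blocks is at most $4$.

Let $k$ be the number of doubling blocks completed within $n$ samples. Since $n\ge4Bm_0$, we have $k\ge1$. Since $n<Bm_0+2^{k+2}m_0$, we also have $2^km_0\ge n/6$. For $i=1,\dots,k$, set

$$
s_i=\log(4/\delta)+\min(i,k+1-i),\qquad \sigma_i=C_1\sqrt{\frac{d+s_i}{2^im_0}} .
$$

Then $\sum_ie^{-s_i}\le\delta/2$. Also $\sigma_i\le1/2$, because $d+s_i\le2^i(d+\log(4B/\delta))$.

Apply Lemma 8(a) to these blocks in turn. Each successful application leaves the condition number at most $2$, so the next one is allowed. With total probability at least $1-\delta$,

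$$
\kappa(\hat V_n)-1\le3\cdot10^{-k}+\sum_{i=1}^k10^{-(k-i)}\sigma_i .
$$

With $l=k-i$, the sum is at most

$$
C_1\sqrt{\frac6n}\,\sum_{l\ge0}\Big(\frac{\sqrt2}{10}\Big)^l\sqrt{d+\log(4/\delta)+l+1}\le C\sqrt{\frac{d+\log(1/\delta)}{n}} .
$$

For the first term,

$$
10^{-k}\le2^{-k}\le\frac{6m_0}n\le3\sqrt{\frac{m_0}{Bn}},
$$

and $m_0/B\le C(d+\log(1/\delta))$. Here $C$ depends only on $\theta$ and $L$. ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Corollary 10

We first bound the function $F_I$ of (12) from below, using the basis polytope as in [4, 20]. Let $\mathcal X$ be the support of $P$. It is finite, and it spans $\mathbb R^d$ by (10).

By Edmonds' theorem [16], a vector $y\in\mathbb R_+^{\mathcal X}$ is a convex combination of indicators of bases if and only if $y(\mathcal X)=d$ and $y(S)\le\operatorname{rank}(S)$ for all $S\subseteq\mathcal X$. By (10), the vector $y_x=d\,P(\{x\})$ qualifies. Hence $F_I(V)$ is a convex combination, over bases $\mathcal B\subseteq\mathcal X$, of the numbers

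$$
\sum_{x\in\mathcal B}\log\frac{|V^{-1/2}x|^2}{|x|^2}+\log\det V .
$$

Hadamard's inequality and integrality give

$$
\det V\prod_{x\in\mathcal B}|V^{-1/2}x|^2\ge(\det\mathcal B)^2\ge1 .
$$

Since $|x|^2\le4^bd$, we obtain $F_I\ge-\Delta$, where $\Delta=d\log(4^bd)$.

Let $U$ minimize (12) with $A=I$ and $\lambda=\varepsilon^2/(8\Delta)$. Comparing with the value $0$ at $I$ gives $\lambda\rho(U,I)^2/2\le\Delta$, so $\rho(U,I)\le4\Delta/\varepsilon$. By (6), $\|h(U)\|=\lambda\rho(U,I)\le\varepsilon/2$. This is A1. Now $J\le C\log(db/\varepsilon)$, and Theorem 6 gives the remaining claims. ∎

### C.2 Proof of Corollary 11

The field $h$ has a zero whenever $P(E)<\dim(E)/d$ for all subspaces with $0<\dim E<d$ [14]. Since $X$ has a density, a zero $W$ exists.

For a unit vector $v$, the bound on the Gaussian density gives $\mathbb P(|\langle X,v\rangle|\le\gamma/(4d))\le1/(4d)$. Since $\mathbb E|X|^2\le2d$, we also have $\mathbb P(|X|>3d)\le1/(4d)$. Thus $|\langle X,v\rangle|\ge t|X|$ with probability at least $1-1/(2d)$, where $t=\gamma/(12d^2)$.

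Take $v$ and $w$ to be unit eigenvectors for the smallest and largest eigenvalues of $W$, and let $\kappa=\kappa(W,I)$. Then

$$
\frac1d=\mathbb E\langle u_W(X),w\rangle^2\le\mathbb E\min\Big\{1,\frac{|X|^2}{\kappa\langle X,v\rangle^2}\Big\}\le\frac1{2d}+\frac1{\kappa t^2}.
$$

So $\kappa\le2d/t^2=288\,d^5/\gamma^2$. Rescaling $W$ so that $\lambda_{\min}(W)=1$ gives A1. ∎

### C.3 Proof of Corollary 12

Rescaling the individual observations only multiplies $V_0$ by a scalar. After a change of coordinates, we may therefore take $\Sigma=I$ and $X_1,\dots,X_{d+1}$ standard Gaussian. Let $\Gamma$ have columns $X_1,\dots,X_d$. Then $c=\Gamma^{-1}X_{d+1}$ and

$$
\kappa(V_0,I)\le\|\Gamma\|^2\,\|\Gamma^{-1}\|^2\max_{i,j}(c_i/c_j)^2 .
$$

Put $\delta'=\delta/3$. Each of the following bounds fails with probability at most $\delta'$.

- $\|\Gamma\|^2\le d^2/\delta'$, by Markov's inequality for the squared Frobenius norm.
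- $\|\Gamma^{-1}\|^2\le d^3/\delta'^2$. Indeed, the norm of the $i$-th row of $\Gamma^{-1}$ is the reciprocal of the distance from $X_i$ to the span of the other columns. That distance is the modulus of a standard Gaussian variable.
- $\max_{i,j}|c_i/c_j|\le d^2/\delta'$. Indeed, the law of $c$ is rotation invariant, so each ratio with $i\ne j$ is standard Cauchy.

Hence $\kappa(V_0,I)\le d^9/\delta'^5\le2^B$ with probability at least $1-\delta$. Conditionally on $V_0$, apply Theorem 9 with $\theta=2/\pi$ and $L=2$. Its burn-in condition holds because $4Bm_0\le C(d+\log(1/\delta))\log(d/\delta)$. ∎
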